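\documentclass[a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}

\title{What the Blackwell relation defines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On three or more input states, the Blackwell order of finite channels is not a lattice. We show that it is rigid: every order automorphism is a relabelling of the states. Moreover, a relation between channels is first-order definable from the order if and only if it is invariant under relabelling and definable in second-order arithmetic. Thus the order alone determines capacity and, for uniform input, mutual and unique information. On two states, where the order is a lattice, there is a two-parameter group of further automorphisms, and capacity is not definable. In both cases the first-order theory is undecidable, unless the number of outputs is bounded. More generally, order isomorphisms are linear on every family of rank at least three that is closed under garbling and mixing. This gives a Wigner-type theorem for quantum measurements in finite dimension.
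\end{abstract}

\section{Introduction}
\label{sec:intro}

Blackwell's comparison of experiments~\cite{Bl} ranks channels without attaching a number to any of them. One channel lies above another if it is at least as useful in every decision problem. The theory of information decomposition starts from this ranking and asks for quantities, such as the information that two channels share and the information unique to one of them~\cite{BROJA,Ko}. The obvious candidate for the shared part is a greatest lower bound. Bertschinger and Rauh~\cite{BR} showed that it always exists on two input states and can fail to exist on three or more. This raises the question of how much can be defined from the ranking at all. We answer it for finite channels, beginning with the notation.

Let $\Xcal=\{1,\dots,n\}$ with $n\ge2$. A \emph{channel} is a row stochastic matrix $\kappa$ with rows indexed by $\Xcal$ and finitely many columns $\kappa_y$. Its columns add up to the all-ones vector $\ones$. A \emph{garbling} of $\kappa$ is a channel $\kappa\lambda$ with $\lambda$ stochastic. By Blackwell's theorem, the channels below $\kappa$ are exactly its garblings. The \emph{zonotope} of $\kappa$ is
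\[
Z_\kappa=\Big\{\sum_y a_y\kappa_y: 0\le a_y\le 1\Big\}.
\]
We use three facts from \cite[Lemmas 7, 8 and 10]{BR}:
\begin{itemize}
\item[(Z1)] If $\mu$ is a garbling of $\kappa$, then $Z_\mu\subseteq Z_\kappa$.
\item[(Z2)] If $Z_\mu=Z_\kappa$, then $\mu$ and $\kappa$ are garblings of each other.
\item[(Z3)] If $v\in Z_\kappa$, then $(v,\ones-v)$ is a garbling of $\kappa$.
\end{itemize}
We identify channels that are garblings of each other and write $K(\Xcal)$ for the resulting set. Deleting zero columns and adding up proportional ones gives a representative whose columns are the edge vectors of $Z_\kappa$. The \emph{number of outputs} always refers to this representative. A channel is \emph{binary} if it has exactly two outputs. The channel with one output is denoted by $\bot$.

\begin{defn}
A partial order $\le$ on $K(\Xcal)$ is \emph{admissible} if
\[
\mu\text{ is a garbling of }\kappa\quad\Longrightarrow\quad\mu\le\kappa\quad\Longrightarrow\quad Z_\mu\subseteq Z_\kappa .
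\]
\end{defn}

The Blackwell order is admissible. So is the \emph{$k$-decision order} for each $k\ge2$, which uses only decision problems with at most $k$ actions. For $k=2$ it is the inclusion of zonotopes \cite[Lemma 14]{BR}.

\begin{defn}
A non-empty set $\Dcal\subseteq K(\Xcal)$ is a \emph{convex lower set} if it is closed under garbling and contains, with $\kappa$ and $\mu$, the mixtures $(t\kappa,(1-t)\mu)$ for $0\le t\le1$. Its \emph{rank} is the dimension of the space $V_\Dcal$ spanned by the columns of its members. We write $\Dcal_m$ for the set of members with at most $m$ outputs, and $\Dcal_\infty=\Dcal$.
\end{defn}

Examples are $K(\Xcal)$ itself, the garblings of one channel, and the common garblings of several channels. The first result says that the order on such a set determines its linear structure. No continuity is assumed.

\begin{thm}
\label{thm:rigid}
Let $\Dcal\subseteq K(\Xcal)$ and $\Dcal'\subseteq K(\Xcal')$ be convex lower sets, each with an admissible order. Suppose that $\Dcal$ has rank at least three, and let $3\le m\le\infty$. Then every order isomorphism $\Dcal_m\to\Dcal'_m$ has the form $\kappa\mapsto L\kappa$, where $L:V_\Dcal\to V_{\Dcal'}$ is a linear bijection with $L\ones=\ones$.
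\end{thm}

The second result compares what can be said with the order to what can be said with the matrix entries.

\begin{defn}
A relation on $K(\Xcal)_m$ is \emph{order definable} if it is defined by a first-order formula without parameters, whose variables range over $K(\Xcal)_m$ and whose only non-logical symbol is $\le$. It is \emph{numerically definable} if the corresponding relation between matrices is first-order definable without parameters in
\[
(\Rb;+,\cdot)\quad\text{if }m<\infty,\qquad\qquad(\Rb;+,\cdot,\Nb)\quad\text{if }m=\infty .
\]
\end{defn}

For finite $m$ we use $n\times m$ matrices, and numerically definable means semialgebraic over $\mathbb Q$. The structure $(\Rb;+,\cdot,\Nb)$ is a standard form of second-order arithmetic. In it a matrix of any size is coded by one real number, and finite sums, limits, logarithms and suprema of definable sets are definable.

For $n\ge3$, let $G$ be the group of permutations of $\Xcal$, acting on the rows of a channel. For $n=2$, the binary channels are
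\begin{equation}
\label{eq:beta}
\beta(a,b)=\frac1{1+a+b}\begin{pmatrix}1+a&b\\a&1+b\end{pmatrix},\qquad a,b\ge0 .
\end{equation}
We will see that, for $s,t>0$, the map $\beta(a,b)\mapsto\beta(sa,tb)$ extends to an order automorphism. For $n=2$, let $G\cong\Rb_{>0}^2\rtimes\mathbb Z/2$ be generated by these automorphisms and the exchange of the two states.

\begin{thm}
\label{thm:def}
Let $n\ge2$ and $3\le m\le\infty$. Equip $K(\Xcal)_m$ with the Blackwell order or with a $k$-decision order.
\begin{enumerate}
\item The automorphism group is $G$.
\item A relation is order definable if and only if it is numerically definable and $G$-invariant.
\item For finite $m$ the first-order theory is decidable. For $m=\infty$, this theory and true second-order arithmetic are computably reducible to each other. In particular, it is then undecidable and has no computable axiomatization.
\end{enumerate}
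\end{thm}

So the usual information measures can be recovered from the order on three or more states (Example~\ref{ex:measures}). On two states, where the order is a lattice, even equality of capacities cannot (Example~\ref{ex:capacity}). The defining formulas rely on coding, and they do not single out one measure of shared information as the right one.

Section~\ref{sec:post} recovers the posterior distributions and the segments between them from the order. Section~\ref{sec:iso} deduces Theorem~\ref{thm:rigid} and applies it to common garblings and to quantum measurements. Section~\ref{sec:def} reduces Theorem~\ref{thm:def} to the construction of coordinates. That construction is given in Section~\ref{sec:two} for two states and in Section~\ref{sec:more} for more states.

We know of no earlier description of the automorphisms or the first-order theory of the Blackwell order. Its preservers have been studied under the assumption that they are linear~\cite{HR}. The strategy of recovering points and then using projective geometry is familiar from order isomorphisms of convex bodies and convex functions~\cite{BS,AFM}. For related results on the order of single quantum effects, see~\cite{Se}. Undecidability for geometric theories of regions goes back to Grzegorczyk~\cite{Gr}. The form of Theorem~\ref{thm:def}(2) follows a theorem of Davis~\cite{Da} on regions with contact and convexity predicates. In information theory, Li~\cite{Li} interpreted arithmetic in the theory of probabilistic independence. Our coordinates are variants of von Staudt's constructions. The main new step is Section~\ref{sec:post}, which extracts the geometry from an order that in general has neither meets nor joins.

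\section{The posterior polytope}
\label{sec:post}

For a non-zero vector $v\ge0$ put $\pt v=v/\sum_xv_x$, and let $o=\pt\ones$. If $v$ is a column of a channel, then $\pt v$ is the posterior after that output under the uniform prior~$o$. The \emph{posterior polytope} of $\kappa$ is
\[
H_\kappa=\conv\{\pt{\kappa_y}:\kappa_y\neq\zeros\}=\{\pt v:v\in Z_\kappa\setminus\{\zeros\}\}.
\]
Its dimension is one less than the rank of the matrix $\kappa$.

Fix a convex lower set $\Dcal$, an admissible order, and $3\le m\le\infty$. Let $\Delta=\bigcup_{\kappa\in\Dcal}H_\kappa$, and call its elements \emph{points}. Since $\Dcal$ is closed under mixtures, any two points lie in a common $H_\kappa$. Hence $\Delta$ is convex. Its dimension is one less than the rank of $\Dcal$.

\begin{prop}
\label{prop:points}
There is an order definable set of pairs of elements of $\Dcal_m$, called \emph{names}, and a map from the names onto $\Delta$, such that the relations
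\[
q=q',\qquad q=o,\qquad q\in H_\kappa,\qquad q\in[q_1,q_2]
\]
are order definable in terms of names. The formulas do not depend on $\Xcal$, $\Dcal$, $m$ or the admissible order.
\end{prop}

Two lemmas prepare the proof.

\begin{lemma}
\label{lem:elem}
\begin{enumerate}
\item The point $o$ lies in the relative interior of $H_\kappa$. If $\mu\le\kappa$, then $H_\mu\subseteq H_\kappa$.
\item If $\kappa$ is binary and $H_\mu\subseteq H_\kappa$, then $\mu$ is a garbling of $\kappa$. Every segment of probability vectors with $o$ strictly between its endpoints is the posterior polytope of exactly one binary channel.
\item If $q,q'\in H_\kappa$, then for all small $\eps>0$ the channels
\[
b_{q,\eps}=(\eps q,\ \ones-\eps q)\qquad\text{and}\qquad(\eps q,\ \eps q',\ \ones-\eps q-\eps q')
\]
are garblings of $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The zonotope is symmetric about $\frac12\ones$, so this vector lies in its relative interior. The second claim follows from $Z_\mu\subseteq Z_\kappa$.

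2) We have $\mu=\kappa\lambda$ for a non-negative matrix $\lambda$. Then $\kappa\lambda\ones=\ones=\kappa\ones$. The two columns of $\kappa$ are independent, so $\lambda$ is stochastic. For the second claim, $\ones$ is a positive combination of the two endpoints in exactly one way.

3) Write $q=\kappa a$ and $q'=\kappa a'$ with $a,a'\ge0$. For small $\eps$, the matrices $(\eps a,\ones-\eps a)$ and $(\eps a,\eps a',\ones-\eps a-\eps a')$ are stochastic.
\end{proof}

\begin{lemma}
\label{lem:binary}
Let $\kappa\in\Dcal_m$ with $\kappa\ne\bot$. All channels below are taken in $\Dcal_m$.
\begin{enumerate}
\item $\kappa$ has rank two if and only if any two channels $a,b\le\kappa$ different from $\bot$ have a common lower bound different from $\bot$.
\item Suppose that $\kappa$ has rank two. Then $\kappa$ is binary if and only if for all $a,b<\kappa$ there is $c<\kappa$ with $a,b\le c$.
\end{enumerate}
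In particular, the set of binary channels is order definable.
\end{lemma}
\begin{proof}
1) If $\kappa$ has rank two, then $H_a$ and $H_b$ are segments of one line, each with $o$ in its interior. Choose $q\ne o$ in both. For small $\eps$, the channel $b_{q,\eps}$ is a common lower bound. If the rank is larger, choose $q,q'\in H_\kappa$ not collinear with $o$. The posterior polytopes of $b_{q,\eps}$ and $b_{q',\eps}$ meet only in $o$, so $\bot$ is their only common lower bound.

2) Let $\kappa$ be binary and $a<\kappa$. By Lemma~\ref{lem:elem}, $a=\kappa\lambda$ with $\lambda$ stochastic. The two rows of $\lambda$ do not have disjoint supports, since otherwise $a=\kappa$. So some column of $\lambda$ has two positive entries. For every small $\eps>0$ we can therefore write $\lambda=(1-\eps)\lambda'+\eps\lambda''$, where $\lambda'$ is stochastic and $\lambda''$ always produces that output. Thus $a$ is a garbling of
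\[
c=((1-\eps)\kappa,\ \eps\ones).
\]
The same holds for $b$ when $\eps$ is small. The channel $c$ is a garbling of $\kappa$ with three outputs, so $c\in\Dcal_m$ and $c<\kappa$.

Now let $\kappa$ have rank two and $r\ge3$ outputs, numbered in the order of their posteriors on the line. The vertices of the polygon $Z_\kappa$ are
\begin{equation}
\label{eq:vertices}
s_j=\kappa_1+\dots+\kappa_j\quad\text{and}\quad\ones-s_j,\qquad 0\le j\le r .
\end{equation}
Obtain $a$ by merging the first two outputs and $b$ by merging the last two. Then $a,b<\kappa$. The zonotope $Z_a$ contains the vertices with $j\ne1$, and $Z_b$ contains those with $j\ne r-1$. Since $r-1\ne1$, any $c$ with $a,b\le c\le\kappa$ has $Z_c=Z_\kappa$. By (Z2), $c=\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:points}]
Call $(a,b)$ a \emph{pointer} if $a<b$ are binary and the binary channels between them form a chain. This condition is order definable. By Lemma~\ref{lem:elem}(2), those channels correspond to the segments between $H_a$ and $H_b$, ordered by inclusion. The two endpoints of such a segment can be chosen independently. Hence $(a,b)$ is a pointer exactly when $H_a$ and $H_b$ have one endpoint in common. The pointer names this endpoint. Every point $q\ne o$ is named by $(b_{q,\eps/2},b_{q,\eps})$ for small $\eps$. We let $(\bot,\bot)$ name $o$, which belongs to every $H_\kappa$.

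If a pointer $(a,b)$ names $q$, then
\[
q\in H_\kappa\quad\Longleftrightarrow\quad\text{there is $c$ with $c\le a$ and $c\le\kappa$ such that $(c,b)$ is a pointer.}
\]
From left to right, take $c=b_{q,\eps}$ with $\eps$ small. From right to left, $H_c$ contains an endpoint of $H_b$ and lies in $H_a$. That endpoint must be $q$, so $q\in H_c\subseteq H_\kappa$.

Next, for any two points,
\[
\conv\{o,q_1,q_2\}=\bigcap\{H_\kappa:\kappa\in\Dcal_m,\ q_1,q_2\in H_\kappa\}.
\]
The left side is clearly contained in the right. For the other inclusion, the channel $(\eps q_1,\eps q_2,\ones-\eps q_1-\eps q_2)$ belongs to $\Dcal_m$ for small $\eps$, and its last posterior tends to $o$ as $\eps\to0$. So membership in $T=\conv\{o,q_1,q_2\}$ is order definable. Taking $q_1=q_2$ defines the segments $[o,q]$. It also defines equality, because $q=q'$ if and only if $[o,q]=[o,q']$.

Finally, $[q_1,q_2]$ is defined by the first of the following cases that applies.
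\begin{itemize}
\item If $q_1\in[o,q_2]$, it consists of the $q$ with $q_1\in[o,q]$ and $q\in[o,q_2]$. The case $q_2\in[o,q_1]$ is symmetric.
\item If $T=[o,q_1]\cup[o,q_2]$, then $o$ lies between $q_1$ and $q_2$, and $[q_1,q_2]=T$.
\item Otherwise $T$ is a proper triangle. Then $[q_1,q_2]$ consists of the $q\in T$ that lie in no segment $[o,q']$ with $q'\in T\setminus\{q\}$.\qedhere
\end{itemize}
\end{proof}

From now on formulas may quantify over points. Such a quantifier abbreviates two quantifiers over channels.

\section{Order isomorphisms}
\label{sec:iso}

We need the following local form of the fundamental theorem of projective geometry; see~\cite{AFM}, and \cite{Sh} for an earlier version.
\begin{quote}
Let $d\ge2$, and let $\Delta\subseteq\Rb^d$ be convex with non-empty interior. If $g:\Delta\to\Rb^d$ is injective and maps every segment $[q,q']$ onto $[g(q),g(q')]$, then $g$ is the restriction of a projective transformation.
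\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $\varphi:\Dcal_m\to\Dcal'_m$ be an order isomorphism, and let $\Delta'$ and $o'$ belong to $\Dcal'$. The formulas of Section~\ref{sec:post} are the same on both sides. So $\varphi$ preserves binary channels and induces a bijection $g:\Delta\to\Delta'$ with
\[
g(o)=o',\qquad g(H_\kappa)=H_{\varphi(\kappa)},\qquad g([q,q'])=[g(q),g(q')].
\]
In particular $g$ preserves convex hulls of finite sets. By Radon's theorem, the dimension of a convex set is the least $d$ such that any $d+2$ of its points can be split into two parts with intersecting convex hulls. Hence $\dim\Delta'=\dim\Delta\ge2$, and $g$ is projective.

This means that there is a linear bijection $L:V_\Dcal\to V_{\Dcal'}$ with $g(q)=Lq/\sum_x(Lq)_x$. The denominator has no zero on the convex set $\Delta$, so we may take it to be positive. Since $g(o)=o'$, we may scale $L$ so that $L\ones=\ones$. Then $L\kappa$ is a channel for every $\kappa\in\Dcal$.

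If $b$ is binary, then $Lb$ and $\varphi(b)$ are binary channels with the same posterior polytope. Thus $\varphi(b)=Lb$, and the same is true for $b=\bot$. By (Z3), every zonotope $Z_\kappa$ is the union of the $Z_b$ over the channels $b\le\kappa$ with at most two outputs. Therefore
\[
Z_{\varphi(\kappa)}=\bigcup_b Z_{\varphi(b)}=\bigcup_b LZ_b=LZ_\kappa=Z_{L\kappa},
\]
and $\varphi(\kappa)=L\kappa$ by (Z2).
\end{proof}

Both numerical assumptions are needed. For $m=2$, any increasing reparametrization of the points on one ray from $o$ induces an automorphism. Section~\ref{sec:two} gives non-linear automorphisms in rank two.

\begin{cor}
\label{cor:perm}
Let $n\ge3$ and $3\le m\le\infty$. Every isomorphism between two admissible orders on $K(\Xcal)_m$ is a permutation of the states.
\end{cor}
\begin{proof}
The map $L$ carries the non-negative orthant onto itself, so it permutes the coordinate rays. As $L\ones=\ones$, it is a permutation matrix.
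\end{proof}

The Blackwell order and the $k$-decision orders are invariant under permutations. So two of them that differ, as in \cite[Example 18]{BR}, are not even isomorphic.

When a greatest lower bound is missing, the set of all lower bounds takes its place. The obstruction found in~\cite{BR} is the shape of an intersection of zonotopes. This shape can be read off from the abstract order on that set.

\begin{cor}
Suppose that $Z_\kappa\cap Z_\mu$ has dimension at least three. The isomorphism type of the ordered set of common garblings of $\kappa$ and $\mu$ determines $Z_\kappa\cap Z_\mu$ up to a linear bijection of its span that preserves $\ones$.
\end{cor}
\begin{proof}
The common garblings form a convex lower set. By (Z1) and (Z3), the union of their zonotopes is $Z_\kappa\cap Z_\mu$. Apply Theorem~\ref{thm:rigid}.
\end{proof}

A \emph{measurement} on $\mathbb C^d$ is a finite family $(E_y)$ of positive semidefinite matrices whose sum is the identity. Its post-processings are the measurements $(\sum_yE_y\lambda_{yz})_z$ with $\lambda$ stochastic. Measurements that are post-processings of each other are identified.

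\begin{cor}
Let $d\ge2$. Every automorphism of the post-processing order of measurements on $\mathbb C^d$ has the form $(E_y)\mapsto(UE_yU^*)$ or $(E_y)\mapsto(UE_y^{\mathsf T}U^*)$ with $U$ unitary.
\end{cor}
\begin{proof}
Choose a basis $(\rho_x)$ of the Hermitian matrices that consists of density matrices. The linear bijection $E\mapsto(\operatorname{tr}\rho_xE)_x$ sends the identity to $\ones$. It identifies the measurements with a convex lower set of rank $d^2$, and post-processing with garbling. By Theorem~\ref{thm:rigid}, an automorphism is induced by a linear bijection of the Hermitian matrices that fixes the identity and maps the positive semidefinite cone onto itself. A linear map with the last property has the form $E\mapsto UEU^*$ or $E\mapsto UE^{\mathsf T}U^*$ with $U$ invertible~\cite{Sc}. Since the identity is fixed, $U$ is unitary.
\end{proof}

\section{Definable relations}
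\label{sec:def}

In the rest of the paper, $\Dcal=K(\Xcal)$, $3\le m\le\infty$, and the order is the Blackwell order or a $k$-decision order. The next proposition is proved in Sections~\ref{sec:two} and~\ref{sec:more}.

\begin{prop}
\label{prop:frame}
The group $G$ acts by order automorphisms. It acts transitively on an order definable set of tuples of channels or points, called \emph{frames}. With one particular frame as parameter, the following are definable from the order:
\begin{enumerate}
\item a copy of $(\Rb_{\ge0};+,\cdot)$;
\item the relation $v\in Z_\kappa$, where the coordinates of $v$ are taken in this copy.
\end{enumerate}
\end{prop}

We call this frame the \emph{standard frame}. Formal differences turn the copy of $\Rb_{\ge0}$ into a copy of the real field.

\begin{lemma}
\label{lem:N}
If $m=\infty$, then $\Nb$ is definable in this copy, with the standard frame as parameter.
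\end{lemma}
\begin{proof}
Let $F_\kappa\subseteq[0,1]$ be the set of first coordinates of the vertices of $Z_\kappa$. It is definable from the relation $v\in Z_\kappa$. We claim that $r\in\Nb$ if and only if there are $\kappa$ and $h>0$ with
\[
rh\in F_\kappa\qquad\text{and}\qquad s-h\in F_\kappa\ \text{ for all }s\in F_\kappa\setminus\{0\}.
\]
If this condition holds, repeated subtraction of $h$ from $rh$ must end at $0$, so $r\in\Nb$. Conversely, let $r\in\Nb$ and choose an integer $N\ge\max\{r,2\}$. Let the first row of $\kappa$ be uniform on $N$ outputs. Let all other rows equal one probability vector with distinct entries. Then $\kappa$ has rank two and $N$ outputs. By~\eqref{eq:vertices}, $F_\kappa=\{0,\frac1N,\dots,1\}$, and $h=\frac1N$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
1) An automorphism $\varphi$ maps the standard frame to a frame. After composing with an element of $G$, we may assume that it fixes the standard frame. It then induces an automorphism of $(\Rb_{\ge0};+,\cdot)$. This automorphism fixes the rationals and is increasing, so it is the identity. Hence $Z_{\varphi(\kappa)}=Z_\kappa$ for all $\kappa$, and $\varphi$ is the identity by (Z2).

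2) The order is numerically definable. For the Blackwell order one quantifies over the matrix $\lambda$. For the $k$-decision order one quantifies over priors and $n\times k$ reward matrices. So every order definable relation is numerically definable. It is also invariant under all automorphisms.

For the converse, work with the standard frame. By Proposition~\ref{prop:frame} and Lemma~\ref{lem:N}, we have a copy of $(\Rb;+,\cdot)$, and of $(\Rb;+,\cdot,\Nb)$ if $m=\infty$. Let $M$ be a stochastic matrix given in this copy, by its entries or by its code. The relation $v\in Z_M$ is definable inside the copy. By (Z2), $M$ represents the channel $\kappa$ if and only if
\[
\forall v\ (v\in Z_M\ \leftrightarrow\ v\in Z_\kappa).
\]
Thus the passage from matrices to channels is definable. It follows that every numerically definable relation $P$ is defined from the order by a formula $\psi$ with the standard frame as parameter. If this frame is replaced by its image under $\gamma\in G$, then $\psi$ defines $\gamma P$. If $P$ is $G$-invariant, it is therefore defined by ``there is a frame for which $\psi$ holds''. This formula has no parameters.

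3) Both translations in 2) are computable, and they apply to sentences. So the theory of the order and the theory of the numerical structure are reducible to each other. For finite $m$, the latter is decidable by Tarski's theorem~\cite{Ta}. For $m=\infty$, it is true second-order arithmetic, which is undecidable. A complete undecidable theory has no computable axiomatization.
\end{proof}

\begin{ex}
\label{ex:measures}
Let $n\ge3$ and $m=\infty$. Write $I(\kappa)$ for the mutual information between a uniform input and the output. With bounds taken in the Blackwell order, put
\[
I_\cap(\kappa,\mu)=\sup_{\nu\le\kappa,\mu}I(\nu),\qquad I_\cup(\kappa,\mu)=\inf_{\nu\ge\kappa,\mu}I(\nu).
\]
These are the redundancy and the union information of~\cite{Ko}. The difference $I_\cup(\kappa,\mu)-I(\mu)$ is the unique information of~\cite{BROJA}. Represent the number $t\log n$, for $0\le t\le1$, by the erasure channel that reveals the input with probability $t$. Then capacity, $I$, $I_\cap$, $I_\cup$ and unique information become functions with channels as values. Their graphs are numerically definable and invariant under permutations, so they are order definable. The same argument allows a variable prior, given as a point through one of its names.

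It also shows that the Blackwell order and all $k$-decision orders are definable from each other. In particular, garbling can be defined from the inclusion of zonotopes alone.
\end{ex}

\section{The case $|\Xcal|=2$.}
\label{sec:two}

On two states all admissible orders coincide \cite[Theorem 10]{Bl}. The zonotopes of channels are exactly the convex polygons in the unit square that contain $\zeros$ and $\ones$ and are symmetric about $\frac12\ones$ \cite[Lemma 17]{BR}. The following change of coordinates makes the symmetries of this lattice visible.

\begin{lemma}
\label{lem:newton}
Put $N_\kappa=\{(a,b):\beta(a,b)\le\kappa\}$. The map $\kappa\mapsto N_\kappa$ is an order isomorphism from $K(\Xcal)$ onto the sets
\[
\conv(S)+\Rb_{\ge0}^2,\qquad S\subset\Rb_{\ge0}^2\text{ finite, possibly empty},
\]
ordered by inclusion. The number of outputs of $\kappa$ is one more than the number of vertices of $N_\kappa$.
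\end{lemma}
\begin{proof}
A binary channel has exactly one column $v$ with $v_2>v_1$. Comparing with the second column of~\eqref{eq:beta}, the channel is $\beta(a,b)$ for
\begin{equation}
\label{eq:proj}
(a,b)=\frac{(1-v_2,\ v_1)}{v_2-v_1}.
\end{equation}
So $N_\kappa$ is the image of $Z_\kappa\cap\{v_2>v_1\}$ under the injective projective map~\eqref{eq:proj}. The upper half of $Z_\kappa$ determines $Z_\kappa$. It is the convex hull of $\zeros$, $\ones$ and finitely many vectors above the diagonal, and all such hulls in the square occur. At $\zeros$ and $\ones$ the denominator of~\eqref{eq:proj} vanishes, and the numerator is $(1,0)$ and $(0,1)$ respectively. The image is therefore the convex hull of the images of the upper vertices, plus the quadrant. The count of vertices follows from~\eqref{eq:vertices}.
\end{proof}

The maps $(a,b)\mapsto(sa,tb)$ and $(a,b)\mapsto(b,a)$ preserve this family of sets and the number of vertices. The second map exchanges the two states. This defines the action of $G$ on $K(\Xcal)_m$ by order automorphisms.

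\begin{ex}
\label{ex:capacity}
The channels $\beta(2,1)$ and $\beta(1,2)$ differ by an exchange of the states, so they have the same capacity. For each $s>0$, an element of $G$ maps them to $\beta(2s,1)$ and $\beta(s,2)$. As $s\to0$, these tend to the Z-channels
\[
\begin{pmatrix}\frac12&\frac12\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\frac13&\frac23\\0&1\end{pmatrix},
\]
with capacities $\log\frac54$ and $\log\frac{31}{27}$. Capacity is continuous. Hence equality of capacities is not $G$-invariant, and it is not order definable.
\end{ex}

\begin{proof}[Proof of Proposition~\ref{prop:frame} for $n=2$]
Identify $\beta(a,b)$ with $(a,b)$. The binary channels are then ordered by the reverse of the coordinatewise order, and $(0,0)$ is the greatest channel. A binary channel other than $(0,0)$ forms a pointer with $(0,0)$ exactly when it lies on an axis. A frame is an ordered pair of incomparable channels of this kind. It has one member on each axis, so $G$ is transitive on frames. The standard frame is $((1,0),(0,1))$.

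Comparability with the members of the frame tells the two axes apart. The projection of a binary channel to an axis is the least channel of that axis above it, so both projections are definable. If $w,w'$ are incomparable binary channels, their least upper bound has three outputs and corresponds to $[w,w']+\Rb_{\ge0}^2$. The segment $[w,w']$ is the set of maximal binary channels below this bound. Thus segments of negative slope are definable.

Represent the number $r\ge0$ by $(r,0)$. Call two triples $r_0<r_1<r_2$ and $r_0'<r_1'<r_2'$ \emph{similar} if
\[
\frac{r_1-r_0}{r_2-r_0}=\frac{r_1'-r_0'}{r_2'-r_0'} .
\]
This relation is definable. It holds if and only if, for some $(0,b)$ on the second axis,
\[
(r_1,b)\in[(r_0,1),(r_2,0)]\qquad\text{and}\qquad(r_1',b)\in[(r_0',1),(r_2',0)].
\]

For $r_0<r_1<r_2$, we claim that $r_1$ is the midpoint of $r_0$ and $r_2$ if and only if there are $r_4>r_3>r_2$ such that
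\[
(r_0,r_1,r_2),\quad(r_1,r_2,r_3),\quad(r_2,r_3,r_4),\quad(r_0,r_2,r_4)
\]
are all similar. Indeed, similarity of the first three says that the four gaps form a geometric progression with some ratio $\theta>0$. The last triple then adds the condition $\theta^2=\theta$. So midpoints are definable. Addition is definable too, because $t=r+s$ if and only if the pairs $(0,t)$ and $(r,s)$ have the same midpoint.

For multiplication, let $s>0$. If $0<r<1$, then $t=rs$ if and only if $(0,r,1)$ and $(0,t,s)$ are similar. If $r>1$, use $(0,1,r)$ and $(0,s,t)$. The remaining cases are trivial.

It remains to read the second coordinate as a number. For $0\le b\le1$, the element of $[(1,0),(0,1)]$ at the height of $(0,b)$ has first coordinate $1-b$. For $b>1$, the element of $[(1,0),(0,b)]$ at the height of $(0,1)$ has first coordinate $1-1/b$. In both cases the field operations recover $b$. Hence the map from pairs of numbers to binary channels is definable.

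Now let $v\in[0,1]^2$. If $v_2>v_1$, then $v\in Z_\kappa$ if and only if the channel~\eqref{eq:proj} lies below $\kappa$. If $v_2<v_1$, replace $v$ by $\ones-v$. If $v_1=v_2$, then $v$ belongs to every $Z_\kappa$.
\end{proof}

\section{The case $|\Xcal|>2$.}
\label{sec:more}

Here $\Delta$ is a simplex of dimension at least two. Its segments, together with the point $o$, supply coordinates with no choice of units.

\begin{proof}[Proof of Proposition~\ref{prop:frame} for $n\ge3$]
Permutations of the states are clearly order automorphisms. The vertices $\delta_1,\dots,\delta_n$ of $\Delta$ are the points that do not lie strictly between two others. By Proposition~\ref{prop:points}, they form an order definable set. A frame is an enumeration of the vertices, and the standard frame is $(\delta_1,\dots,\delta_n)$. The group $G$ is transitive on frames.

The convex hull of a fixed number of points is definable by iterating segments. So each face of $\Delta$ is definable from the frame. For $S\subseteq\Xcal$, let $v|_S$ be $v$ with the coordinates outside $S$ set to zero. If $v|_S\ne\zeros$, then $\pt{v|_S}$ is the unique point $q$ of the face spanned by $S$ with
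\[
\pt v\in\conv\big(\{q\}\cup\{\delta_x:x\notin S\}\big).
\]
Hence restriction to $S$ is definable. Restricting $o$ gives the points $\pt{\delta_i+\delta_j}$.

For $i\ne j$ and $r\ge0$, put $r_{ij}=\pt{\delta_i+r\delta_j}$. Let $i,j,l$ be distinct. Apart from their second endpoints, the segments
\[
[\delta_i,\pt{\delta_j+\delta_l}]\qquad\text{and}\qquad[\pt{\delta_i+\delta_l},\delta_j]
\]
consist of the points $\pt{\delta_i+r\delta_j+r\delta_l}$ and $\pt{\delta_i+\delta_l+r\delta_j}$ respectively. Restricting these points to edges defines the bijections $r_{ij}\mapsto r_{il}$ and $r_{ij}\mapsto r_{lj}$. Since $n\ge3$, these two moves connect all ordered pairs of distinct states. Represent the number $r$ by the point $r_{12}$. Then $0$ and $1$ are definable, and so is each ratio $q_j/q_i$ of a point $q$ with $q_i>0$.

In the face spanned by the first three vertices, omit the other coordinates. The point $\pt{1,t,s}$ is definable from $t$ and $s$, and
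\begin{align*}
t=r+s&\iff\pt{1,t,s}\in[\pt{1,r,0},\pt{0,1,1}],\\
t=rs&\iff\pt{1,0,0},\ \pt{1,r,1},\ \pt{1,t,s}\text{ are collinear}.
\end{align*}
Three points are collinear when one of them lies on the segment between the other two. So addition and multiplication are definable.

A point is determined by its support and its ratios. The map $v\mapsto\pt v$ from non-zero tuples of numbers to points is therefore definable. A constant vector in $[0,1]^n$ belongs to every $Z_\kappa$. For any other $v\in[0,1]^n$, (Z3) and Lemma~\ref{lem:elem}(2) show that
\[
v\in Z_\kappa\iff\text{there is a binary }b\le\kappa\text{ with }H_b=[\pt v,\pt{\ones-v}].
\]
The right side is definable by Proposition~\ref{prop:points} and Lemma~\ref{lem:binary}.
\end{proof}

\end{document}
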